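# The number of Jacobian evaluations needed to find the Perron eigenvalue of a monotone homogeneous polynomial map

Claude

*Autonomous unpublished manuscript*

**Abstract** The Newton method of Ni and Qi computes the largest eigenvalue of a homogeneous polynomial map with nonnegative coefficients. Its local quadratic convergence persists for monotone maps, which may have negative coefficients, if the Jacobian at the positive eigenvector is irreducible. In this paper we determine the global cost of this extension. We consider deterministic methods, the worst case over all dimensions, and maps with a positive eigenvector within a fixed Hilbert distance $R\le1$ of the all-ones vector. For each degree $d\ge4$, relative accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-1/3})$ Jacobian evaluations as $\varepsilon\to0$. The lower bound holds even when second derivatives are available, and a new Newton-type algorithm attains it. For $d\le3$ the same algorithm needs only $O(\log(1/\varepsilon))$ evaluations.

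**Keywords** Monotone homogeneous polynomial map · Semi-symmetric tensor · Perron eigenvalue · Newton method · Lower bound

## 1 Introduction

The Perron-Frobenius theorem holds for polynomial maps with nonnegative coefficients [4], and their largest eigenvalue can be computed by a power method [11]. Ni and Qi [12] applied Newton's method to this problem and proved local quadratic convergence. Later work includes a cubically convergent method [14], Newton-Noda methods with global and quadratic convergence [8, 13], and a polynomial time bound obtained by convex programming [3].

Let $P:\mathbb R^n\to\mathbb R^n$ be a homogeneous polynomial map of degree $d$. Ni and Qi write $P(x)=\mathcal A_sx^d$, where $\mathcal A_s$ is semi-symmetric, that is, symmetric in its last $d$ indices. They observe that a tensor representing $P$ may have negative entries, as long as $\mathcal A_s\ge0$. Their algorithm, however, sees the tensor only through the Jacobian $P'(x)=d\mathcal A_sx^{d-1}$. This suggests imposing the sign condition on that matrix alone.

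**Definition 1.1** $P$ is called *monotone* if $P'(x)\ge0$ entrywise for all $x\ge0$. For $R>0$, let $\mathcal M_d(R)$ be the set of monotone maps of degree $d$ for which there are $\lambda>0$ and $x^*>0$ with

$$P(x^*)=\lambda x^{*[d]},\qquad \max_{i,j}\log(x_i^*/x_j^*)\le R. \tag{1.1}$$

We call $\lambda$ the *Perron eigenvalue* of $P$.

Thus $R$ bounds the Hilbert distance from $x^*$ to the initial point $(1,\dots,1)^T$ used in [12]. Monotonicity is the standard hypothesis of nonlinear Perron-Frobenius theory [5]. We ask how much of the speed of Newton's method survives under it.

A *method* is a deterministic procedure that knows $n,d,R,\varepsilon$. In one *evaluation* it chooses any $x\in\mathbb R^n$ and receives $P(x)$ and $P'(x)$. It may store all answers and compute with them without restriction. Let $N_d(R,\varepsilon)$ be the least $N$ such that, in every dimension, some method uses at most $N$ evaluations and returns $\hat\lambda$ with $|\hat\lambda-\lambda|\le\varepsilon\lambda$ for every $P\in\mathcal M_d(R)$.

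**Theorem 1.1** *There are an absolute constant $c>0$ and constants $C_d$ such that the following hold for $0<R\le1$ and $0<\varepsilon\le1/2$.*

1. *If $d\ge4$, then $N_d(R,\varepsilon)\ge cR\varepsilon^{-1/3}-2$. This remains true if each evaluation also returns $P''(x)$, and if $P'(x)>0$ is promised for all nonzero $x\ge0$.*
2. *For every $d$, $N_d(R,\varepsilon)\le C_d\big(R\varepsilon^{-1/3}+\log(1/\varepsilon)\big)$.*
3. *If $d\le3$, or if only maps with nonnegative coefficients are admitted, then $C_d\log(1/\varepsilon)$ evaluations suffice.*

Parts (1) and (2) are the main results. By (1), no line search, shift or second derivative correction gives the method of [12] even a linear rate that is uniform over $\mathcal M_4(R)$, however small $R$ is. By (2), Jacobians still improve on the $O(1/\varepsilon)$ bound of the power method, and the exponent $1/3$ is exact. Part (3) shows that degree four in (1) cannot be lowered.

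The closest lower bound known to us is due to Jang and Ryu [7], who show that derivatives do not accelerate the computation of fixed points of smooth Euclidean contractions. Their maps are not polynomial, and their initial distance is chosen large. We use the same resisting oracle principle, which goes back to [9]; see also [1]. The additional difficulty here is to pass a hidden signal through many layers, with almost no loss, using monotone quartics only. For the upper bound we use Glaeser's inequality [6] to control a second derivative by a first and a third. Nesterov [10] used convexity in an analogous way. The box in our Newton step is in the spirit of [2].

In Sect. 2 we estimate the linearization error of a monotone map. The algorithm is stated in Sect. 3 and analyzed in Sect. 4. The lower bound is proved in Sect. 5.

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the maximum norm, $x\circ y$ for the componentwise product and $x^{[p]}$ for the componentwise power. The functions $\exp$, $\log$ and $t_+=\max(t,0)$ act componentwise. A form is called monotone if its gradient is nonnegative on $\mathbb R^n_+$.

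## 2 A monotone homogeneous polynomial map and its linearization

For $d\le2$, a monotone form has nonnegative coefficients. This fails in higher degrees.

**Example 2.1** The symmetric ternary cubic $\sum_{i\ne j}x_i^2x_j-2x_1x_2x_3$ is monotone, since its first partial derivative is $2x_1(x_2+x_3)+(x_2-x_3)^2$. In degree four, let

$$\Phi(a,u)=(a-u)^3(a+4u).$$

For $a,u\ge0$ we have

$$\partial_a\Phi=(a-u)^2(4a+11u)\ge0,\qquad \partial_u\Phi+500u^3=(a-11u)^2(a+4u)\ge0. \tag{2.1}$$

Hence $\Phi+125u^4$ is monotone. Its derivative in $a$ vanishes at $a=u$, which is the basis of the construction in Sect. 5.

Two standard facts carry over from nonnegative tensors.

**Lemma 2.1** *Let $P\in\mathcal M_d(R)$.*

1. *Let $x>0$. Then $P_i(x)/x_i^d\ge\lambda$ if $i$ maximizes $x_i^*/x_i$, and $P_i(x)/x_i^d\le\lambda$ if $i$ minimizes it.*
2. *If $P'(x^*)$ is irreducible, then Newton's method for $P(x)=\lambda x^{[d]}$, $\sum_ix_i^{d+1}=1$ converges locally and quadratically to the normalized Perron pair.*

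*Proof* (1) If $x^*\le tx$ with equality at $i$, then $\lambda t^dx_i^d=P_i(x^*)\le t^dP_i(x)$. The other case is symmetric.

(2) We follow [12, Lemma 4.1]. The matrix $B=d^{-1}\operatorname{diag}(x^{*[1-d]})P'(x^*)$ is nonnegative and irreducible, and $Bx^*=\lambda x^*$. A null vector $(z,t)$ of the Jacobian of the system satisfies $(B-\lambda I)z=(t/d)x^*$ and $z^Tx^{*[d]}=0$. Multiplying by the left Perron vector gives $t=0$. Then $z$ is a multiple of $x^*$, so $z=0$. Thus the Jacobian is nonsingular. □

For $P\in\mathcal M_d(R)$ we have $P(x)>0$ whenever $x>0$. Define

$$f(y)=\tfrac1d\log P(e^y),\qquad \Pi(y)=(\pi_{ij})=f'(y).$$

The map $f$ preserves order and satisfies $f(y+t\mathbf 1)=f(y)+t\mathbf 1$, so $\Pi(y)$ is a stochastic matrix. One evaluation gives both $f(y)$ and $\Pi(y)$. For fixed $y$ and $i$ we write

$$\pi(\delta)=\sum_j\pi_{ij}\delta_j,\qquad \Gamma(\delta)=\sum_j\pi_{ij}\delta_j^2 .$$

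**Definition 2.1** A pair $\tau>0$, $\mu\ge0$ is *admissible* for $P$ if, for all $y$, $i$ and $\|\delta\|\le\tau$,

$$|f_i(y+\delta)-f_i(y)-\pi(\delta)|\le\frac{\Gamma(\delta)}{4\tau}+\frac{\mu}{\tau}\|\delta\|^2. \tag{2.2}$$

In the next two proofs, let $p(x)=P_i(e^y\circ x)/P_i(e^y)$, and let $T$ be its symmetric $d$-linear form. Then $p$ is monotone, $p(\mathbf 1)=1$, and $f_i(y+\delta)-f_i(y)=d^{-1}\log p(e^\delta)$.

**Lemma 2.2** *There is $L>0$, depending only on $d$, such that $(\tau,2L\tau^2)$ is admissible for every $\tau>0$ and every $P\in\mathcal M_d(R)$.*

*Proof* Monotonicity gives $0\le p\le d^d$ on $[0,d]^n$. The polarization formula

$$d!\,T(u_1,\dots,u_d)=\sum_{S\subseteq\{1,\dots,d\}}(-1)^{d-|S|}\,p\Big(\sum_{k\in S}u_k\Big)$$

bounds $T$ on arguments in $[0,1]^n$. Splitting into positive and negative parts bounds it on $[-1,1]^n$, by a constant depending only on $d$. By the chain rule, and because $y$ is arbitrary, there is $L=L(d)$ with

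$$|D^3f_i(y)[u,v,w]|\le L\|u\|\|v\|\|w\|\quad\text{for all } y.$$

Let $H=D^2f_i(y)$, $u\in[0,1]^n$ and $\|v\|\le1$. The function $g(t)=Df_i(y+tv)[u]$ satisfies $0\le g(t)\le g(0)+g'(0)t+Lt^2/2$ for all real $t$. Hence

$$|H(u,v)|\le\sqrt{2L\pi(u)}. \tag{2.3}$$

Let $\chi_s$ have entries $\operatorname{sign}\delta_j$ where $|\delta_j|>s$, and zero elsewhere. Put $m(s)=\pi(|\chi_s|)$. Then $\delta=\int_0^{\|\delta\|}\chi_s\,ds$ and $\int_0^{\|\delta\|}s\,m(s)\,ds=\Gamma(\delta)/2$. Applying (2.3) to the positive and negative parts of $\chi_s$ gives $|H(\chi_s,\chi_t)|\le2\sqrt{Lm(s)}$. Integrating over $t<s$ and using the Cauchy-Schwarz inequality, we obtain

$$|H(\delta,\delta)|\le4\sqrt L\int_0^{\|\delta\|}s\sqrt{m(s)}\,ds\le2\sqrt{L\Gamma(\delta)}\,\|\delta\|.$$

By Taylor's theorem the left side of (2.2) is at most

$$\sqrt{L\Gamma(\delta)}\,\|\delta\|+\frac L6\|\delta\|^3\le\frac{\Gamma(\delta)}{4\tau}+2L\tau\|\delta\|^2 .\qquad\square$$

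The next lemma is needed only for part (3) of Theorem 1.1. We claim no priority for the elementary inequality (2.4) on which it rests.

**Lemma 2.3** *Let $P\in\mathcal M_d(R)$. If $d\le3$, or if $P$ has nonnegative coefficients, then $(\tau,0)$ is admissible for $0<\tau\le1/(4d)$.*

*Proof* It suffices to prove

$$\pi(x^{[-1]})^{-d}\le p(x)\le\pi(x^{[d]}),\qquad x>0. \tag{2.4}$$

Indeed, $e^t\le1+t+t^2$ for $|t|\le1$, so (2.4) bounds the left side of (2.2) by $d\,\Gamma(\delta)$.

For nonnegative coefficients, the arithmetic-geometric mean inequality gives $\prod_jx_j^{d\pi_{ij}}\le p(x)\le\pi(x^{[d]})$, and (2.4) follows.

It remains to treat $d=3$. Define

$$K_r(s,t)=|s-r||t-r|+\min(|s-r|,|t-r|)^2$$

if $(s-r)(t-r)>0$, and $K_r(s,t)=0$ otherwise. By ordering $r,s,t$ one checks that

$$K_r(s,t)+K_s(r,t)+K_t(r,s)=(r-s)^2+(s-t)^2+(r-t)^2 .$$

Since $\min(a,b)^2=\int_0^\infty2h\,1_{a>h}1_{b>h}\,dh$ for $a,b\ge0$, each $K_r$ is a nonnegative mixture of products $g(s)g(t)$ with $g\ge0$. Monotonicity says that $\sum_{k,l}T_{jkl}v_kv_l\ge0$ for $v\ge0$. Hence $\sum_{k,l}T_{jkl}K_{\xi_j}(\xi_k,\xi_l)\ge0$ for every $\xi\in\mathbb R^n$ and every $j$. Summing the identity against $T_{jkl}$ gives

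$$T(\xi,\xi,\mathbf 1)\le T(\xi^{[2]},\mathbf 1,\mathbf 1).$$

Also, with $\xi_-=(-\xi)_+$,

$$T(\xi,\xi,\mathbf 1)+T(|\xi|,|\xi|,\mathbf 1)=2T(\xi_+,\xi_+,\mathbf 1)+2T(\xi_-,\xi_-,\mathbf 1)\ge0.$$

Therefore $|T(\xi,\xi,\mathbf 1)|\le T(\xi^{[2]},\mathbf 1,\mathbf 1)$.

The second derivative of $t\mapsto p((\mathbf 1+t\xi)^{[\alpha]})$ at zero is

$$3\alpha(\alpha-1)T(\xi^{[2]},\mathbf 1,\mathbf 1)+6\alpha^2T(\xi,\xi,\mathbf 1).$$

It is nonpositive for $\alpha=1/3$ and nonnegative for $\alpha=-1$. Diagonal scaling preserves monotonicity, so $p(z^{[1/3]})$ is concave and $p(z^{[-1]})$ is convex on $z>0$. Their tangent planes at $\mathbf 1$ give $p(x)\le\pi(x^{[3]})$, and $p(x)\ge1$ when $\pi(x^{[-1]})=1$. By homogeneity this is (2.4). □

## 3 Algorithm for finding the Perron eigenvalue of a monotone map

For $\gamma>0$ define the discounted residual

$$G_\gamma(y)=f(y)-(1+\gamma)y .$$

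The algorithm lowers $y$ while keeping $G_\gamma(y)\le0$, and then halves $\gamma$. Each step solves a shifted Newton inequality in a box and moves by a multiple of the *square* of the solution. The squaring cancels the term $\Gamma$ in (2.2), and the shift absorbs the other term. As a result, linearization errors do not accumulate.

For a given $\gamma$ we use the parameters

$$\tau=\min\{R,(\gamma R/(4L))^{1/3}\},\qquad\mu=2L\tau^2. \tag{3.1}$$

In the cases covered by Lemma 2.3 we use instead

$$\tau=\min\{R,1/(4d)\},\qquad\mu=0. \tag{3.2}$$

Both pairs are admissible and satisfy $\tau\le R$ and $2\mu\tau\le\gamma R$.

**Algorithm 3.1**

*Step 0.* Set $\gamma=1$ and $y=(\max_if_i(0))\mathbf 1$.

*Step 1.* Choose $(\tau,\mu)$ by (3.1) or (3.2). Repeat the following $\lceil96R/\tau\rceil$ times: maximize $\sum_iu_i$ subject to

$$0\le u\le\tau\mathbf 1,\qquad\big((1+\gamma+2\mu)I-\Pi(y)\big)u\le-G_\gamma(y), \tag{3.3}$$

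and replace $y$ by $y^+=y-u^{[2]}/(4\tau)$.

*Step 2.* If $6d\gamma R\le\varepsilon$, return $\hat\lambda=\exp(d\gamma\max_iy_i)$. Otherwise replace $y$ by $y+(\max_iy_i)\mathbf 1$, halve $\gamma$, and go to Step 1.

If $G_\gamma(y)\le0$, the compact set (3.3) contains $0$. Since $\Pi\ge0$, it is closed under componentwise maxima. Hence the maximizer $u$ dominates every feasible vector.

## 4 Convergence of the algorithm

**Lemma 4.1** *Let $(\tau,\mu)$ be admissible. If $G_\gamma(y)\le0$, then $G_\gamma(y^+)\le0$.*

*Proof* Write $G=G_\gamma$ and fix $i$. Put

$$\alpha=u_i/\tau\in[0,1],\qquad t=u-u_i\mathbf 1,\qquad\delta=\alpha\Big(\frac t2+\frac{t^{[2]}}{4\tau}\Big).$$

Then $u_j^2/(4\tau)\ge u_i^2/(4\tau)+\delta_j$ and $|\delta_j|\le\alpha|t_j|\le u_i$ for all $j$. By monotonicity, $f_i(y^+)\le f_i(y-\delta)-u_i^2/(4\tau)$. By (2.2),

$$f_i(y-\delta)-f_i(y)\le-\frac\alpha2\pi(t)-\frac{\alpha\Gamma(t)}{4\tau}+\frac{\alpha^2\Gamma(t)}{4\tau}+\alpha\mu u_i\le\frac\alpha2\big(2\mu u_i-\pi(t)\big).$$

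Together with (3.3) this gives

$$G_i(y^+)\le G_i(y)+\frac\alpha2\big((\gamma+2\mu)u_i-\pi(t)\big)\le\Big(1-\frac\alpha2\Big)G_i(y)\le0.\qquad\square$$

**Lemma 4.2** *Let $(\tau,\mu)$ be admissible, $G_\gamma(y)\le0$ and $G_\gamma(\bar y)\le-2\mu\tau\mathbf 1$. If $M=\max_i(y_i-\bar y_i)\ge\tau$, then $\max_i(y_i^+-\bar y_i)\le M-\tau/16$.*

*Proof* Let $h=(y-\bar y-(M-\tau)\mathbf 1)_+$, so that $0\le h\le\tau\mathbf 1$. We show that $\tilde u=h^{[2]}/(2\tau)$ satisfies (3.3).

If $h_i=0$, the left side of the $i$-th inequality is nonpositive, so the inequality holds.

Suppose $h_i>0$. Then $y-h\le\bar y+(M-\tau)\mathbf 1$, with equality at $i$. Hence

$$G_i(y-h)\le G_i(\bar y)-\gamma(M-\tau)\le-2\mu\tau.$$

On the other hand, with $t=h-h_i\mathbf 1$, (2.2) gives

$$G_i(y-h)\ge G_i(y)+\gamma h_i-\pi(t)-\frac{\Gamma(t)}{4\tau}-\mu\tau .$$

Put $\alpha=h_i/\tau\le1$. Since $\tilde u_j-\tilde u_i=\alpha t_j+t_j^2/(2\tau)$, the left side of the $i$-th inequality in (3.3) equals

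$$(\gamma+2\mu)\frac{\alpha h_i}2-\alpha\pi(t)-\frac{\Gamma(t)}{2\tau}\le\alpha\Big(\gamma h_i+\mu\tau-\pi(t)-\frac{\Gamma(t)}{4\tau}\Big)\le-\alpha G_i(y)\le-G_i(y).$$

Thus $\tilde u$ is feasible and $u\ge\tilde u$. It follows that

$$y_i^+-\bar y_i\le M-\tau+h_i-\frac{h_i^4}{16\tau^3}.$$

The right side increases with $h_i\in[0,\tau]$, so it is at most $M-\tau/16$. □

**Theorem 4.1** *Let $P\in\mathcal M_d(R)$, $0<R\le1$ and $0<\varepsilon\le1/2$. Algorithm 3.1 returns $\hat\lambda\in[\lambda,(1+\varepsilon)\lambda]$. With (3.1) it uses at most $C_d(R\varepsilon^{-1/3}+\log(1/\varepsilon))$ evaluations. In the cases of Lemma 2.3, with (3.2), it uses at most $C_d\log(1/\varepsilon)$.*

*Proof* Let $\nu=d^{-1}\log\lambda$, and scale $x^*$ so that $y^*=\log x^*\in[0,R]^n$. We claim that whenever Step 1 begins,

$$G_\gamma(y)\le0,\qquad y\le(\nu/\gamma+6R)\mathbf 1. \tag{4.1}$$

This holds initially, because $f(0)\le f(y^*)\le(\nu+R)\mathbf 1$.

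Assume (4.1), and let $\bar y=y^*+\gamma^{-1}(\nu+2\mu\tau)\mathbf 1$. Then $G_\gamma(\bar y)\le-2\mu\tau\mathbf 1$, and the entries of $\bar y$ lie in $[\nu/\gamma,\nu/\gamma+2R]$. During Step 1 the vector $y$ does not increase. By Lemmas 4.1 and 4.2, Step 1 therefore ends with

$$G_\gamma(y)\le0,\qquad y\le\bar y+\tau\mathbf 1\le(\nu/\gamma+3R)\mathbf 1. \tag{4.2}$$

For $y'=y+(\max_iy_i)\mathbf 1$ we have $f(y')-y'=f(y)-y\le\gamma y\le(\gamma/2)y'$. Together with (4.2), this gives (4.1) for $y'$ and $\gamma/2$.

By Lemma 2.1, some $i$ satisfies $\nu\le f_i(y)-y_i\le\gamma y_i$. Hence (4.2) gives $\nu\le\gamma\max_iy_i\le\nu+3\gamma R$. At termination, $1\le\hat\lambda/\lambda\le e^{\varepsilon/2}\le1+\varepsilon$.

Step 1 is entered $O(\log(d/\varepsilon))$ times. With (3.2), each pass costs $O(d)$ evaluations. With (3.1), a pass costs at most $97+96R(4L/(\gamma R))^{1/3}$, and the second terms form a geometric progression. The last pass has either $\gamma=1$ or $\gamma R>\varepsilon/(12d)$. The stated bounds follow. □

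This proves parts (2) and (3) of Theorem 1.1.

## 5 Lower bound

The hard map has layers $0,\dots,N$. In each layer the eigenvector has high and low coordinates, and the pattern of one layer must be known before an evaluation can reveal that of the next. The contrast between high and low decreases by $O(\tau)$ per layer, even when every equation is perturbed by a small multiple of $\tau^3$. This allows $N$ to be of order $R/\tau$ with $\varepsilon$ of order $\tau^3$.

Throughout this section, variables are original coordinates rather than logarithms. Fix $N\ge1$ and $0<R\le1$, and put

$$\zeta=10^{-5},\quad\theta=\frac1{500},\quad Z=\frac2\zeta,\quad q=100(N+1),\quad b=\frac{\zeta R}{80},$$

$$\tau=\frac b{4Z(N+1)},\qquad k=\Big\lceil\log_2\frac{4b}\tau\Big\rceil,\qquad m=\theta\zeta\tau^3 .$$

For $z\in\mathbb R^q$, let $\langle z\rangle$ denote the mean of its entries.

**Lemma 5.1** *Let $V_1,\dots,V_q$ be subspaces of $\mathbb R^q$ of dimension at most $N+1$. There are $s\in\{\pm1\}^q$ with $\langle s\rangle=0$, and vectors $v_i\perp V_i$, such that $\|v_i\|\le1$ and $\langle v_i\circ s\rangle\ge1/8$ for all $i$.*

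*Proof* Measure distances in the norm $\langle|z|\rangle$. The ball of radius $9/8$ in $V_i$ has a $1/8$-net with at most $19^{N+1}$ points. A sign vector at distance less than $1/8$ from $V_i$ is within $1/4$ of a net point. It therefore differs from the sign pattern of that point in at most $q/4$ places.

By Hoeffding's inequality, the fraction of sign vectors at distance less than $1/8$ from some $V_i$ is at most $q\,19^{N+1}e^{-q/8}<1/(q+1)$. The fraction with mean zero is at least $1/(q+1)$. So some $s$ with mean zero has distance at least $1/8$ from every $V_i$. The Hahn-Banach theorem gives the $v_i$. □

We use two kinds of quartic forms. For $0\le l<k$ let

$$C_l(u,u',y)=u^4+\theta\big[\Phi(y,u)+5\cdot4^l\tau^2(u'-u)u^3\big]. \tag{5.1}$$

For $a,v\in\mathbb R^q$, $s=\pm1$ and $\delta=a-y\mathbf 1$, let

$$B_{s,v}(y,a)=y^4+\theta\Big[\langle\delta^{[4]}\rangle+5y\langle\delta^{[3]}\rangle+y\langle\delta\rangle\langle\delta^{[2]}\rangle+\frac s6\,y\langle v\circ\delta\rangle^3\Big]. \tag{5.2}$$

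We call the last term of (5.2) the *hidden term*.

**Lemma 5.2** *The forms $C_l$ are monotone. If $\|v\|\le1$ and $\langle v\rangle=0$, then $B_{s,v}$ is monotone.*

*Proof* We have $5\cdot4^l\tau^2\le80b^2\le1$. By (2.1), $C_l$ is nondecreasing in $u'$ and $y$, and $\partial_uC_l\ge(4-504\theta)u^3\ge0$.

Let $E$ be the bracket in (5.2). On the orthant $\delta_j\ge-y$. Also, both $\langle\delta\rangle^2$ and $\langle v\circ\delta\rangle^2$ are at most $\langle\delta^{[2]}\rangle$. Hence

$$\begin{aligned}q\,\partial_{a_j}E&=4\delta_j^3+15y\delta_j^2+y\langle\delta^{[2]}\rangle+2y\langle\delta\rangle\delta_j+\tfrac s2yv_j\langle v\circ\delta\rangle^2\\&\ge y\big(11\delta_j^2+2\langle\delta\rangle\delta_j+\tfrac12\langle\delta\rangle^2\big)\ge0 .\end{aligned}$$

Next, $\langle v\circ\delta\rangle=\langle v\circ a\rangle$ does not depend on $y$. Using $\delta_j^3\ge|\delta_j|^3-2y\delta_j^2$, we get

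$$\begin{aligned}\partial_yE&=\langle\delta^{[3]}\rangle-16y\langle\delta^{[2]}\rangle+\langle\delta\rangle\langle\delta^{[2]}\rangle-2y\langle\delta\rangle^2+\tfrac s6\langle v\circ\delta\rangle^3\\&\ge\big\langle\tfrac56|\delta|^{[3]}-21y\delta^{[2]}\big\rangle\ge-2000y^3 .\end{aligned}$$

Thus $\partial_yB_{s,v}\ge(4-2000\theta)y^3=0$. □

We now define the map. Its data are sign vectors $s^0,\dots,s^N\in\{\pm1\}^q$ and vectors $v_i^t\in\mathbb R^q$ satisfying

$$\langle s^{t-1}\rangle=\langle v_i^t\rangle=0,\quad\|v_i^t\|\le1,\quad\langle v_i^t\circ s^{t-1}\rangle\ge\tfrac18\qquad(1\le t\le N,\ 1\le i\le q). \tag{5.3}$$

The variables are $x_0$, the layer variables $y_i^t$ for $0\le t\le N$, and the chain variables $u^t_{ijl}$ for $1\le t\le N$. Here $1\le i,j\le q$ and $0\le l<k$. The dimension is therefore $n=1+(N+1)q+Nq^2k$.

Write $u^t_{ijk}=y_j^{t-1}$, $a_i^t=(u^t_{ij0})_{j=1}^q$ and $\kappa=m/(4b)<1$. Define a quartic map $Q$ as follows.

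| Variable | Component of $Q$ |
|---|---|
| $x_0$ | $(1-\kappa)x_0^4+\kappa x_0^3y_1^N$ |
| $y_i^0$ | $(1+bs_i^0)\,x_0\,(y_i^0)^3$ |
| $y_i^t$, $t\ge1$ | $B_{s_i^t,v_i^t}(y_i^t,a_i^t)$ |
| $u^t_{ijl}$ | $C_l(u^t_{ijl},u^t_{ij,l+1},y_i^t)$ |

For $d\ge4$, let $\bar x$ be the mean of all $n$ variables. For each variable $x_r$ set

$$P_r(x)=x_r^{d-4}Q_r(x)+2^{-d-5}m\,\bar x^d. \tag{5.4}$$

By Lemma 5.2, $P$ is monotone, and $P(x)>0$ and $P'(x)>0$ for all nonzero $x\ge0$. Brouwer's theorem, applied to the normalization of $P(x)^{[1/d]}$ on the simplex, gives a positive eigenpair $(\lambda,x^*)$.

**Lemma 5.3** *Assume (5.3). For each $\sigma=\pm1$ there is $X^\sigma\in[1-10b,1+10b]^n$, with $x_0=1$ and $y_1^N=1+bs_1^N-\sigma b/2$, such that*

$$\sigma\Big(\frac{Q_r(X^\sigma)}{(X^\sigma_r)^4}-1\Big)\ge m\qquad\text{for every }r\ne0. \tag{5.5}$$

*Proof* We first define two sequences:

$$z_0^+=1-\zeta,\qquad z_{l+1}^+=z_l^++(1+\zeta)4^{-l}(z_l^+)^3,\qquad z_l^-=-(1+\zeta)2^l .$$

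The increasing sequence $z^+$ is bounded by $Z$. To see this, let $\omega_l=2^{-l}\sqrt{1+\zeta}\,z_l^+$. Then $\omega_0\le1-\zeta/2$ and $\omega_{l+1}=\omega_l(1+\omega_l^2)/2$. Thus $0<\omega_l<1$ and

$$1-\omega_{l+1}=\tfrac12(1-\omega_l)(2+\omega_l+\omega_l^2)\ge(1-\omega_l)(1+\omega_l^2).$$

So $\omega_l/(1-\omega_l)$ is at least halved at each step, and $z_l^+\le2^l\omega_l\le2/\zeta$.

Set $x_0=1$ and

$$y_i^t=1+bs_i^t-2\sigma(t+1)Z\tau\in[1-\tfrac32b,\,1+\tfrac32b].$$

For the chain $(t,i,j)$, take $z=z^+$ if $\sigma s_j^{t-1}\ge\sigma s_i^t$, and $z=z^-$ otherwise. Set

$$u^t_{ijl}=y_i^t(1+\sigma\tau z_l),\qquad0\le l<k .$$

For these $l$ we have $\tau|z_l|\le8b\le\zeta/10$. Hence all coordinates lie in the stated interval.

The quantity $\sigma(y_j^{t-1}-y_i^t)$ is at least $2Z\tau$ when $z=z^+$, and at least $-2b$ when $z=z^-$. Since $1/2\le y_i^t\le2$ and $2^k\tau\ge4b$, in both cases

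$$\sigma(y_j^{t-1}-y_i^t)\ge\tau z_k\,y_i^t. \tag{5.6}$$

We check (5.5) for each kind of component.

*Layer zero.* The left side of (5.5) equals $2Z\tau/y_i^0\ge m$.

*Chains.* By homogeneity, divide all variables by $y_i^t$. Then $u=u^t_{ijl}$ satisfies $|u-1|\le\zeta/10$. Using (5.6) when $l=k-1$, we see that $\sigma$ times the bracket in (5.1) is at least

$$\tau^3\big[5\cdot4^l(z_{l+1}-z_l)u^3-z_l^3(1+4u)\big].$$

For $z=z^+$ this equals

$$\tau^3(z_l^+)^3\big[5(1+\zeta)u^3-1-4u\big]\ge3\zeta(1-\zeta)^3\tau^3.$$

For $z=z^-$ it equals

$$\tau^38^l(1+\zeta)\big[(1+\zeta)^2(1+4u)-5u^3\big]\ge8\zeta\tau^3.$$

Both exceed $\zeta\tau^3u^4$, which gives (5.5).

*Layers $t\ge1$.* Normalize again so that $y_i^t=1$, and let $E$ be the bracket in (5.2).

If $\sigma s_i^t=-1$, all chains $(t,i,j)$ use $z^+$. Then $\delta=\sigma\tau(1-\zeta)\mathbf 1$, the hidden term vanishes, and

$$\sigma E\ge\tau^3\big(6(1-\zeta)^3-\tau\big)\ge\zeta\tau^3.$$

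If $\sigma s_i^t=1$, then $\delta=\tau(s^{t-1}-\sigma\zeta\mathbf 1)$. By (5.3),

$$\sigma E\ge\tau^3\Big(-2\tau-5(3\zeta+\zeta^3)-\zeta(1+\zeta^2)+\frac1{6\cdot8^3}\Big)\ge\zeta\tau^3,$$

because $\tau\le\zeta$ and $1/3072>32\zeta$. In both cases (5.5) follows. □

**Lemma 5.4** *Assume (5.3). Then $P\in\mathcal M_d(R)$ and*

$$1+\frac m4\Big(s_1^N-\frac12\Big)\le\lambda\le1+\frac m4\Big(s_1^N+\frac12\Big)+\frac m{32}. \tag{5.7}$$

*Proof* At $X^\sigma$, each ratio $P_r/x_r^d$ exceeds $Q_r/x_r^4$ by a number in $[0,m/32]$. Moreover $Q_0/x_0^4=1+\frac m4(s_1^N-\sigma/2)$. By Lemma 2.1, $\lambda$ is at least the smallest ratio $P_r/x_r^d$ at $X^{+1}$, and at most the largest at $X^{-1}$. With (5.5) this proves (5.7). In particular, $|\lambda-1|<m/2$.

Normalize $x_0^*=1$. An index maximizing $x_r^*/X_r^{-1}$ has ratio at least $\lambda$ at $X^{-1}$, so by (5.5) it is the index $0$. Hence $x^*\le X^{-1}$. In the same way, $x^*\ge X^{+1}$. Thus $x^*\in[1-10b,1+10b]^n$, and (1.1) holds because $21b\le R$. □

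**Theorem 5.1** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge4$, $0<R\le1$ and $N\ge1$. In dimension $n=O(N^3\log(N+1))$, for every deterministic method that evaluates $(P,P',P'')$ at no more than $N$ points, there is $P\in\mathcal M_d(R)$ for which*

$$|\hat\lambda-\lambda|\ge c_0\Big(\frac R{N+1}\Big)^3\lambda .$$

*Moreover, $P'(x)>0$ for all nonzero $x\ge0$.*

*Proof* We may assume that exactly $N$ points $x^{(1)},\dots,x^{(N)}$ are used. We choose the data of $P$ while the method runs.

When $x^{(t)}$ is submitted, let $V_i$ be the span of $\mathbf 1$ and the blocks $a_i^t$ of $x^{(1)},\dots,x^{(t)}$. Lemma 5.1 gives $s^{t-1}$ and $v_1^t,\dots,v_q^t$ satisfying (5.3), with $v_i^t\perp V_i$. We answer using the map (5.4) with the hidden terms of layers $t,\dots,N$ deleted. This map involves only data already chosen.

For $t'\ge t$, the linear form $\langle v_i^{t'}\circ a_i^{t'}\rangle$ vanishes at $x^{(t)}$. Each deleted term contains the cube of such a form. It therefore vanishes at $x^{(t)}$ together with its first and second derivatives. Consequently all answers are correct for the complete map, whatever $s^N$ is.

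The method thus returns the same $\hat\lambda$ for $s^N=\mathbf 1$ and $s^N=-\mathbf 1$. By Lemma 5.4, both maps lie in $\mathcal M_d(R)$, both eigenvalues are less than $2$, and they differ by at least $7m/32$. One of the two relative errors is therefore at least $m/20$. Finally, $m$ is an absolute constant times $(R/(N+1))^3$. □

Part (1) of Theorem 1.1 follows with $c=c_0^{1/3}$.

## 6 Comments

For deterministic methods on $\mathcal M_d(R)$, with $d\ge4$ and $R\le1$ fixed, the best relative error that can be guaranteed in all dimensions after $N$ evaluations is of order $N^{-3}$. Second derivatives do not change this order. For $d\le3$ the error can be made to decrease geometrically.

By Lemma 2.1, Newton's method converges locally and quadratically on every map constructed in Sect. 5. The obstruction is therefore the cost of reaching the region of quadratic convergence. Indeed, the two eigenvectors in the proof of Theorem 5.1, normalized by $x_0^*=1$, still differ by at least $b$ in the coordinate $y_1^N$.

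Our bounds count evaluations in exact arithmetic, and the constants have not been optimized. The lower bound uses a dimension that grows with $N$. Some growth is unavoidable, since in a fixed dimension finitely many evaluations determine $P$. We have not proved a lower bound for randomized methods, for methods that read the coefficients directly, or for fully symmetric tensors.
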